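\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\im}{\mathrm{Im}}
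\newcommand{\spn}{\mathrm{span}}
\newcommand{\Size}{\mathrm{Size}}

\title{Worst-Case Complexity of Constrained Random Number Generation\\
for Arbitrary Matrices and Finite-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained random number generator draws a sequence $\xx$ from a source conditioned on $A\xx=\cc$. For an arbitrary matrix $A$ over a fixed finite field, dense or sparse, we relate the worst-case complexity of this task for finite-state (hidden Markov) sources to one parameter, the width $\omega(A)$. A sum-product algorithm on a tree performs the task exactly in time exponential in $\omega(A)$ and polynomial in the block length. Conversely, for one fixed stationary finite-state channel and every $A$, the task for the posterior distributions of that channel contains 3-SAT with $\Omega(\omega(A)^{1/17})$ clauses. Under the non-uniform exponential time hypothesis, a sequence of matrices therefore has generators of quasi-polynomial size if and only if its width is polylogarithmic. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no asymptotically good linear code has a polynomial-size generator or maximum-likelihood decoder for that channel, and neither does any ensemble of matrices with the hash property and a non-trivial rate. The lower bounds concern worst-case channel outputs, and they do not cover memoryless sources.
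\end{abstract}

\section{Introduction}

This paper asks which linear constraints admit an efficient constrained random number generator. Given a distribution $\mu$ on $\X^n$, a matrix $A$ and a vector $\cc$, such a generator draws $\xx$ from $\mu$ conditioned on $A\xx=\cc$. Muramatsu~\cite{M13} built channel codes and lossy source codes from this operation. They attain the fundamental limits for general channels and sources, Markov ones included, whenever the matrices come from ensembles with the hash property. The same operation can serve as a decoder~\cite{MM17}.

The algorithm of~\cite{M13} generates the symbols one at a time, and its correctness is proved on the assumption that certain conditional probabilities are computed exactly. For memoryless sources they are approximated by the sum-product algorithm. For sources with memory, it is remarked in~\cite{M13} that loops in the factor graph may spoil this approximation. That leaves open whether a better matrix, or an altogether different algorithm, removes the difficulty.

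Our main contribution is an answer for finite-state sources that applies to every matrix. We define a width $\omega(A)$, which measures the messages of the best loop-free sum-product algorithm for the matrix and the source together. That algorithm is exact and takes time $2^{O(\omega(A))}n^{O(1)}$ for a fixed number of states. We prove that any generator for $A$ can be used to solve 3-SAT instances whose size is a fixed power of $\omega(A)$. Under the non-uniform exponential time hypothesis, the loop-free algorithm is thus optimal for each individual matrix, up to a polynomial in the exponent and a factor $n^{O(1)}$. No assumption is made about sparsity, rate or minimum distance.

A second contribution is the application to good codes. The width is at least the trellis state complexity divided by $\log n$, so known lower bounds on trellises become conditional lower bounds on all algorithms. For ensembles of matrices with the hash property we improve the exponent and obtain the conditional bound $2^{\Omega(\sqrt n)}$.

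All our lower bounds are for the worst case, and they use a channel with memory. They do not exclude algorithms that succeed only on typical inputs or only for memoryless sources.

Maximum-likelihood decoding is known to be NP-hard when the code is part of the input~\cite{BMT78}, and to remain hard for specially constructed codes that are fixed in advance~\cite{BN90}\cite{GV05}. Good codes are known to need large trellises~\cite{LV95}, and tree realizations are studied in~\cite{K09}; those bounds concern particular algorithms. For inference and constraint satisfaction on graphs, treewidth governs the complexity of all algorithms under standard hypotheses~\cite{CSH08}\cite{Marx10}, and graphs obey a polynomial grid theorem~\cite{CC16}. These are the closest analogues of our result. They do not apply here, because the parity checks are prescribed rather than chosen by the reduction, and because a dense matrix can define an easy constraint. The grid theorem for matrices over a finite field in~\cite{GGW07} does not give polynomial bounds. Nelson and van Zwam~\cite{NZ14} showed, using an announced structure theorem and without quantitative bounds, that good codes yield every code over the prime field by shortening and puncturing. Polynomial bounds are known for random binary matrices~\cite{AFFMP26}.

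Our proof takes its outline from the grid-like minors of Reed and Wood~\cite{RW12}, which were used for lower bounds in~\cite{KT10}. They cut a path into segments and join the segments by linkages. Then either the linkages cross often, or disjoint representatives can be chosen from them. For a matrix, a linkage is only a subspace and need not consist of disjoint paths. We replace crossings by the ranks of such subspaces on intervals.

Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:width} introduces the width. The generator is given in Section~\ref{sec:direct} and the converse in Section~\ref{sec:converse}. Section~\ref{sec:hash} treats the hash property. The theorems are proved in Section~\ref{sec:proof}, and two lemmas on the width are proved in the Appendix.

\section{Formal Description of Problem}
\label{sec:problem}

The alphabet $\X\equiv\mathrm{GF}(q)$ is fixed, and implied constants may depend on $q$. Logarithms without a subscript are to base $2$. We assume $n\geq2$ and write $[n]\equiv\{1,\ldots,n\}$ and $T^c\equiv[n]\setminus T$. An {\em interval} is a set of consecutive elements of $[n]$. Let $A$ be an $l\times n$ matrix over $\X$ with columns $\ba_1,\ldots,\ba_n$. By deleting redundant rows we may assume $l\leq n$. We put
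\[
 \im A\equiv\{A\xx:\xx\in\X^n\},\qquad \C_A(\cc)\equiv\{\xx:A\xx=\cc\}.
\]

\subsection{Finite-State Sources}

\begin{df}
A distribution $\mu$ on $\X^n$ is a {\em finite-state source} with state set $\cS$ if it is given in the form
\begin{equation}
 \mu(\xx)\propto\sum_{\sigma_0,\ldots,\sigma_n\in\cS}\ \prod_{i=1}^nf_i(\sigma_{i-1},x_i,\sigma_i),
 \label{eq:source}
\end{equation}
where the $f_i$ are tables of non-negative rational numbers.
\end{df}

This form covers non-stationary Markov and hidden Markov sources. It also covers the posterior distribution of such a source given the output of a finite-state channel. When $\mu(\C_A(\cc))>0$, let $\tmu$ be $\mu$ conditioned on $\C_A(\cc)$. The algorithm of~\cite{M13} draws $x_1,x_2,\ldots$ in turn from the distributions
\begin{equation}
 \tmu(x_k|x_1,\ldots,x_{k-1}).
 \label{eq:conditional}
\end{equation}

\subsection{A Fixed Channel and the Size of a Generator}
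\label{sec:channel}

All lower bounds use the following channel, which depends only on $q$. Let $\cS\equiv\X^5$, and let $\Y$ be the family of all subsets of $\cS\times\X\times\cS$. The inputs $X_1,X_2,\ldots$ and the states $\Sigma_0,\Sigma_1,\ldots$ are independent and uniform. Given these, the outputs are independent, and $Y_i$ is uniform on the subsets that contain $(\Sigma_{i-1},X_i,\Sigma_i)$. This is a stationary finite-state channel, and
\begin{equation}
 \mu_{X^nY^n}(\xx,\yy)\propto
 \left|\left\{(\sigma_0,\ldots,\sigma_n):(\sigma_{i-1},x_i,\sigma_i)\in y_i\ \text{for all}\ i\right\}\right|.
 \label{eq:channel}
\end{equation}
Hence every posterior $\mu_{X^n|Y^n}(\cdot|\yy)$ is a finite-state source with $q^5$ states. We call $\xx$ a {\em solution} for $\yy$ if $\xx\in\C_A(\cc)$ and $\mu_{X^nY^n}(\xx,\yy)>0$. This can be checked in polynomial time.

\begin{df}
For $\cc\in\im A$, let $\Size(A,\cc)$ be the least size of a Boolean circuit with random bits that, for every input $\yy$ having a solution, outputs a solution with probability at least $1/2$.
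\end{df}

The circuit may depend on $A$ and $\cc$ in any way. The requirement is weak. It is met by a generator for the conditioned posterior with total variation error at most $1/2$, and hence by the algorithm of~\cite{M13} when (\ref{eq:conditional}) is computed exactly. It is also met by a maximum-likelihood decoder for the code $\C_A(\cc)$.

We use the non-uniform exponential time hypothesis in the following form, where instances are measured by clauses as in~\cite{IPZ01}.
\begin{quote}
{\bf (ETH)} There is $\gamma>0$ such that, for all sufficiently large $\nu$, every circuit deciding the satisfiability of 3-CNF formulas with $\nu$ clauses has size at least $2^{\gamma\nu}$.
\end{quote}

\section{Width of a Matrix}
\label{sec:width}

\subsection{Definition and Basic Properties}

For $T\subset[n]$, let $W_T\equiv\spn\{\ba_i:i\in T\}$, and let $\partial(T)$ be the number of $i<n$ such that exactly one of $i$, $i+1$ belongs to $T$. We define
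\[
 \lambda(T)\equiv\dim(W_T\cap W_{T^c}),\qquad \kappa(T)\equiv\lambda(T)+\partial(T).
\]
The two terms count the symbols that cross the cut through the matrix and the states that cross it through the source. Since $\lambda(T)=\dim W_T+\dim W_{T^c}-\dim W_{[n]}$, both $\lambda$ and $\kappa$ are symmetric and submodular. We also have $\kappa(\emptyset)=0$ and $\kappa(\{i\})\leq3$. We use repeatedly that a submodular function can be minimized in polynomial time over all sets lying between two given sets~\cite{S00}.

\begin{df}
A {\em decomposition} is a binary tree of non-empty subsets of $[n]$ in which the root is $[n]$, the leaves are singletons, and every other node is partitioned by its two children. Its width is the maximum of $\kappa$ over its nodes. The {\em width} $\omega(A)$ is the minimum width of a decomposition.
\end{df}

For $Z\subset[n]$, we call $T$ a {\em cheap cut of $Z$} if
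\[
 \kappa(T)<\min\{|Z\cap T|,|Z\setminus T|\}.
\]
The next lemma is the splitting argument of Oum and Seymour~\cite{OS06}. We prove the form that we need in Appendix~\ref{sec:proof-split}.

\begin{lem}
\label{lem:split}
Let $\zeta$ be a positive integer and let $\kappa(B)\geq3\zeta$. We can find in polynomial time a set $Z\subset B^c$ of size $\zeta$ with the following property. For every cheap cut $T$ of $Z$, the sets $B\cap T$ and $B\setminus T$ are non-empty, and $\kappa$ is smaller than $\kappa(B)$ on both.
\end{lem}

The lemma gives the following procedure, which needs a subroutine for finding cheap cuts.

\noindent{\bf Decomposition Algorithm with Parameter $\zeta$:}
\begin{enumerate}
\item Start with the tree consisting of $[n]$ only.
\item If all leaves are singletons, stop. Otherwise take a leaf $B$ with $|B|\geq2$.
\item If $\kappa(B)<3\zeta$, split $B$ into a singleton and the rest, and go to Step 2.
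\item Obtain $Z$ from Lemma~\ref{lem:split} and ask the subroutine for a cheap cut $T$ of $Z$. Split $B$ into $B\cap T$ and $B\setminus T$, and go to Step 2.
\end{enumerate}
If the subroutine always answers, then after $n-1$ splits we have a decomposition of width at most $3\zeta+2$.

\subsection{Relation to Trellis Complexity and Minimum Distance}

Let $\tau(A)$ be the minimum, over all orderings of $[n]$, of the maximum of $\lambda$ over the initial segments. This is the least state complexity of a trellis for $\C_A(\zero)$ when the coordinates may be permuted. The following lemma combines standard arguments~\cite{K09}\cite{LV95} and is proved in Appendix~\ref{sec:proof-trellis}.

\begin{lem}
\label{lem:trellis}
If $\C_A(\zero)$ has dimension $k\geq1$ and minimum distance $d$, then
\[
 \frac{k(d-1)}{4n}\leq\tau(A)\leq\omega(A)\log n.
\]
Moreover, $\omega(A)\leq\tau(A)+3$ holds after a suitable permutation of the columns.
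\end{lem}

\section{Construction of Generator}
\label{sec:direct}

The direct part is the sum-product algorithm~\cite{AM00} run on a decomposition. The idea is standard, and the proof is given in Section~\ref{sec:proof-direct}.

\begin{thm}
\label{thm:direct}
Given $A$, $\cc$ and a finite-state source with $\mu(\C_A(\cc))>0$, the probabilities (\ref{eq:conditional}) can be computed exactly in time $(q|\cS|)^{O(\omega(A))}$ times a polynomial in the input length. The same bound holds for finding $\xx\in\C_A(\cc)$ and states that jointly maximize the product in (\ref{eq:source}).
\end{thm}

\section{Construction of Hard Instances}
\label{sec:converse}

We show that a matrix of large width, together with a bounded amount of memory, can carry the wires of an arbitrary small network. An {\em $m$-graph}, where $m\geq2$, is a simple graph with at most $m$ vertices and at most $m$ edges in which every degree is $1$, $2$ or $3$.

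A {\em linear trellis} is a sequence of subspaces $\T_i\subset\X^2\times\X\times\X^2$, $i\in[n]$. A {\em path} is a sequence $(\sigma_0,x_1,\sigma_1,\ldots,x_n,\sigma_n)$ with $(\sigma_{i-1},x_i,\sigma_i)\in\T_i$ for all $i$. It is {\em admissible} if $A\xx=\zero$.

\begin{df}
An {\em embedding} in $A$ of a graph with edge set $E$ consists of a linear trellis, pairwise disjoint intervals $I_u$ indexed by the vertices, and a linear form $\phi_{u,e}$ for every vertex $u$ and every edge $e$ at $u$. The form $\phi_{u,e}$ depends only on the triples $(\sigma_{i-1},x_i,\sigma_i)$ with $i\in I_u$. We require the following.
\begin{itemize}
\item[(E1)] For every edge $e=uu'$, the forms $\phi_{u,e}$ and $\phi_{u',e}$ agree on all admissible paths.
\item[(E2)] Every element of $\X^E$ is the list of these common values for some admissible path.
\end{itemize}
\end{df}

The next theorem is the core of the paper. It is proved in Section~\ref{sec:proof-embed}.

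\begin{thm}
\label{thm:embed}
There is a randomized algorithm that, given any matrix $A$ and any $m$-graph $G$, runs in expected polynomial time and outputs either a decomposition of width at most $2^{22}m^{17}$ or an embedding of $G$ in $A$.
\end{thm}

An embedding is converted into a channel output by the following lemma, which is proved in Section~\ref{sec:proof-sat}.

\begin{lem}
\label{lem:sat}
From a 3-CNF formula $\Psi$ with $\nu$ clauses we can construct a $6\nu$-graph $G$ in polynomial time. From an embedding of $G$ in $A$ and any $\cc\in\im A$, we can then construct in polynomial time a sequence $\yy\in\Y^n$ that has a solution if and only if $\Psi$ is satisfiable.
\end{lem}

We obtain the converse to Theorem~\ref{thm:direct}. It is proved in Section~\ref{sec:proof-converse}, together with the corollary below.

\begin{thm}
\label{thm:converse}
Let $A_n$ be any matrix with $n$ columns and let $\cc_n\in\im A_n$. For the channel of Section~\ref{sec:channel}, the following statements hold.
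\begin{enumerate}
\item If $\omega(A_n)\geq n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then $\Size(A_n,\cc_n)$ is not polynomially bounded unless $\mathrm{NP}\subset\mathrm{P/poly}$.
\item Under (ETH),
\begin{equation}
 2^{\Omega(\omega(A_n)^{1/17})}\,n^{-O(1)}\leq\Size(A_n,\cc_n)\leq2^{O(\omega(A_n))}\,n^{O(1)},
 \label{eq:main}
\end{equation}
with constants independent of the matrices. In particular, $\Size(A_n,\cc_n)\leq2^{(\log n)^{O(1)}}$ if and only if $\omega(A_n)\leq(\log n)^{O(1)}$.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:codes}
Let $\C_{A_n}(\zero)$ have dimension $k_n\geq1$ and minimum distance $d_n$, and consider the same channel.
\begin{enumerate}
\item If $k_nd_n\geq n^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then $\Size(A_n,\cc_n)$ is not polynomially bounded unless $\mathrm{NP}\subset\mathrm{P/poly}$. This includes all asymptotically good linear codes.
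\item Under (ETH), the columns of the $A_n$ can be ordered so that $\Size(A_n,\cc_n)\leq2^{(\log n)^{O(1)}}$ if and only if $\tau(A_n)\leq(\log n)^{O(1)}$.
\end{enumerate}
\end{cor}

\begin{rem}
Memory is necessary in Theorem~\ref{thm:converse}. Let $A=[I\ \Pi]$, where $\Pi$ is a permutation matrix. Generation is trivial for memoryless sources. However, $\kappa$ is the cut function of the union of a path and a matching, and $\omega(A)$ is linear in $n$ when that graph is an expander.
\end{rem}

\begin{rem}
The hard outputs $\yy$ depend on $A$ and need not be typical. Theorem~\ref{thm:converse} is therefore consistent with the existence of efficient codes that have a small average error probability.
\end{rem}

\section{Ensembles with Hash Property}
\label{sec:hash}

Let $A$ be drawn at random from a set $\A$ of matrices with $n$ columns, and put $\im\A\equiv\bigcup_{A\in\A}\im A$. For matrices, the hash property of~\cite{M13} says that there are $\alpha\to1$ and $\beta\to0$, as $n\to\infty$, such that
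\begin{equation}
 \sum_{\xx\neq\zero:\ P(A\xx=\zero)>\alpha/|\im\A|}P(A\xx=\zero)\leq\beta.
 \label{eq:hash}
\end{equation}
It holds for every two-universal family of matrices and for the sparse ensemble used in~\cite{M13}. The following theorem is proved in Section~\ref{sec:proof-hash}.

\begin{thm}
\label{thm:hash}
Assume that an ensemble of matrices has the hash property, and that $l_0\equiv\lceil\log_q|\im\A|\rceil$ satisfies $\rho n\leq l_0\leq(1-\rho)n$ for a constant $\rho>0$. Put $m\equiv\lfloor\sqrt{\rho n/5}\rfloor$. Then, with probability tending to one, every $m$-graph has an embedding in $A$, and one can be found in expected polynomial time. For such matrices and all $\cc\in\im A$, the quantity $\Size(A,\cc)$ is not polynomially bounded unless $\mathrm{NP}\subset\mathrm{P/poly}$, and it is $2^{\Omega(\sqrt n)}$ under (ETH).
\end{thm}

Thus, unless $\mathrm{NP}\subset\mathrm{P/poly}$, no choice of a linear ensemble in the coding theorems of~\cite{M13}, at a non-trivial rate, allows (\ref{eq:conditional}) to be computed in polynomial time for all finite-state sources.

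\section{Proofs of Theorems}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:direct}}
\label{sec:proof-direct}

For $w=1,2,\ldots$, run the Decomposition Algorithm with $\zeta=3w+3$. As the subroutine, minimize $\kappa(T)$ subject to $T\cap Z=Z'$ for each $Z'\subset Z$. Pass to the next $w$ if there is no cheap cut.

The run with $w=\omega(A)$, if it is reached, succeeds. Indeed, descend from the root of an optimal decomposition, always into a child containing at least half of the current part of $Z$. Stop at the first node $T$ with $|Z\cap T|\leq2\zeta/3$. Both $Z\cap T$ and $Z\setminus T$ have at least $w+1$ elements, so $T$ is a cheap cut. We therefore obtain a decomposition of width at most $9\omega(A)+11$ in time $2^{O(\omega(A))}n^{O(1)}$.

By translating $\xx$ we may assume $\cc=\zero$. Say that the state $\sigma_j$ touches those of the positions $j$, $j+1$ that lie in $[n]$. For a node $T$, exactly $\partial(T)$ states touch both $T$ and $T^c$. The message of $T$ is a table indexed by the values of these states and by $\ww\in W_T\cap W_{T^c}$. Its entry is the sum of $\prod_{i\in T}f_i(\sigma_{i-1},x_i,\sigma_i)$ over the states touching only $T$ and over all $(x_i)_{i\in T}$ with $\sum_{i\in T}x_i\ba_i=\ww$. The table has at most $(q|\cS|)^{\kappa(T)}$ entries.

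Let $T$ have children $T_1$ and $T_2$. If $\ww=\ww_1+\ww_2\in W_{T^c}$ with $\ww_j\in W_{T_j}$, then $\ww_1=\ww-\ww_2\in W_{T_1^c}$, and likewise $\ww_2\in W_{T_2^c}$. Hence the message of $T$ is obtained by multiplying those of its children and summing over $\ww_1+\ww_2=\ww$ and over the states touching both children. The message of the root is the total weight of $\C_A(\zero)$.

Fixing $x_1,\ldots,x_k$ only changes some entries of the $f_i$ to zero, so (\ref{eq:conditional}) is a ratio of two such totals. All numbers have polynomial length. Replacing sums by maxima and tracing back proves the last assertion.
\eop

\subsection{Proof of Theorem~\ref{thm:embed}}
\label{sec:proof-embed}

\subsubsection{Flows and links}
Let $V\equiv\X^l\oplus\X^{n+1}$, where the second summand has basis $\bb_0,\ldots,\bb_n$. Put
\[
 L_i\equiv\spn\{\ba_i,\bb_{i-1},\bb_i\},\qquad L_T\equiv\sum_{i\in T}L_i.
\]
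Then $\dim(L_T\cap L_{T^c})=\kappa(T)$. A {\em flow} is a sequence $\vv=(v_1,\ldots,v_n)$ with $v_i\in L_i$ and $\sum_iv_i=0$. Equivalently,
\begin{equation}
 v_i=x_i\ba_i-s_{i-1}\bb_{i-1}+s_i\bb_i\quad(i\in[n]),\qquad A\xx=\zero,\qquad s_0=s_n=0.
 \label{eq:flow}
\end{equation}

Let $Z_1,Z_2\subset[n]$ be disjoint. A {\em link of size $h$ from $Z_1$ to $Z_2$} consists of subspaces $N_i\subset L_i$, whose sum $N$ is direct, and sets $P\subset Z_1$, $Q\subset Z_2$ such that
\begin{itemize}
\item $|P|=h$,
\item each of $\{\bb_i\}_{i\in P}$ and $\{\bb_i\}_{i\in Q}$ is linearly independent modulo $N$, and
\item $\bb_i\in N+\spn\{\bb_j:j\in Q\}$ for all $i\in P$.
\end{itemize}
The {\em flows of the link} are the flows with $v_i\in N_i+\X\bb_i$ for $i\in P\cup Q$ and $v_i\in N_i$ for all other $i$. They form a vector space $\F$. For $i\in P\cup Q$, let $z_i(\vv)\in\X$ be defined by $v_i-z_i(\vv)\bb_i\in N_i$. It is a linear function of $v_i$ alone.

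The map $\vv\mapsto(z_i(\vv))_{i\in P}$ is an isomorphism from $\F$ onto $\X^P$. Indeed, given $(z_i)_{i\in P}$, there is exactly one $(z_i)_{i\in Q}$ with $\sum_{i\in P\cup Q}z_i\bb_i\in N$. This sum is then cancelled by elements of the $N_i$ in exactly one way.

\begin{lem}
\label{lem:link}
Given disjoint sets $Z_1,Z_2$ of size $2h$, we can find in polynomial time either a link of size $h$ from $Z_1$ to $Z_2$, or a set $T$ with $\kappa(T)<h$, $|Z_1\cap T|>h$ and $|Z_2\setminus T|>h$.
\end{lem}

{\em Proof:}
We use Tutte's linking theorem~\cite{T65}, stated here for vectors. Let a finite labelled family of vectors contain disjoint subfamilies $E_1$, $E_2$. Let $h^*$ be the minimum of $\dim(\spn D_1\cap\spn D_2)$ over all partitions of the family into $D_1\supset E_1$ and $D_2\supset E_2$. Then there is a subfamily $C$, disjoint from $E_1\cup E_2$, such that the images of $\spn E_1$ and $\spn E_2$ modulo $\spn C$ intersect in dimension $h^*$.

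A minimizing partition is found by submodular minimization. To find $C$, go through the vectors outside $E_1\cup E_2$, and either delete each one or pass to the quotient by it, whichever preserves $h^*$. Neither operation increases $h^*$, so the theorem guarantees that one of them preserves it.

We take all vectors of $L_i$, labelled by $i$, for every $i$, and add further copies $E_j\equiv\{\bb_i:i\in Z_j\}$ for $j=1,2$.

Suppose $h^*<h$. Take a minimizing partition and put $T\equiv\{i:L_i\subset\spn D_1\}$. A vector space is not a union of two proper subspaces, so $L_i\subset\spn D_2$ for $i\notin T$. Hence $\spn D_1\cap\spn D_2$ contains $L_T\cap L_{T^c}$. It also contains $\bb_i$ for all $i\in(Z_1\setminus T)\cup(Z_2\cap T)$. Its dimension is less than $h$, so $T$ is as required.

Suppose $h^*\geq h$. We may take $C$ to be linearly independent. Add to $C$ a maximal subfamily of $E_1$ that is independent modulo $\spn(C\cup E_2)$, where $\bb_i$ receives the label $i$. The enlarged family is still independent. Let $N_i$ be the span of its members with label $i$, and let $N\equiv\sum_iN_i$. The passage from $V/\spn C$ to $V/N$ is injective on the image of $\spn E_2$. So, modulo $N$, the span of $E_1$ has dimension at least $h$, and it lies in the span of $E_2$ by maximality. Let $P$ index $h$ members of $E_1$ that are independent modulo $N$, and let $Q$ index a maximal subfamily of $E_2$ that is independent modulo $N$.
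\eop

\subsubsection{Parameters and the two cases}
Put
\[
 \theta\equiv2m+2,\quad M\equiv16m^4,\quad K\equiv8m^3M^2,\quad g\equiv8mM,\quad h\equiv Kg,\quad \zeta\equiv4mh.
\]
Then $\zeta=2^{20}m^{17}$ and $3\zeta+2\leq2^{22}m^{17}$. We run the Decomposition Algorithm with this $\zeta$. It suffices to find, for any $Z$ of size $\zeta$, either a cheap cut of $Z$ or an embedding of $G$.

There are at most $2m$ pairs $(u,e)$ in which $e$ is an edge at $u$. Go through $Z$ in increasing order and give $2h$ successive elements $Z_{u,e}$ to each pair, treating the pairs with the same $u$ one after another. For each edge $e=uu'$, fix an orientation and apply Lemma~\ref{lem:link} to $Z_{u,e}$ and $Z_{u',e}$. If the lemma returns a set $T$, then $T$ is a cheap cut of $Z$. We may therefore assume that every edge has a link of size $h$.

Consider one of these links. Divide $P$ into $K$ {\em groups} of $g$ successive elements. Let $\F_j$ be the space of flows of the link with $z_i(\vv)=0$ for all $i\in P$ outside group $j$. Then $\dim\F_j=g$. We say that an interval $I$ {\em sees} group $j$ if
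\[
 \dim\{(v_i)_{i\in I}:\vv\in\F_j\}\geq\theta.
\]
Scan $[n]$ from left to right. As soon as the current interval sees at least $M^2$ groups, close it and begin a new one. We distinguish two cases according to the number of closed intervals.

\subsubsection{Case 1: some link has at least $M$ closed intervals}
We embed all of $G$ by using this link and $M$ of its closed intervals.

There are at least $M^3$ pairs consisting of one of these intervals and a group that it sees. The groups seen by fewer than $m$ intervals account for fewer than $mK=M^3/2$ pairs, and any group accounts for at most $M$. Hence more than $M^2/2$ groups are seen by at least $m$ intervals. For each of them, select $m$ intervals that see it.

We now use a greedy argument known from Berge hypergraphs~\cite{GP17}. The groups take turns, and each claims a pair of its selected intervals that has not been claimed before. There are fewer than $M^2/2$ pairs of intervals, so some group finds all its pairs claimed. Among the $m$ intervals of that group, every pair sees the group that claimed it, and different pairs were claimed by different groups. We can therefore assign distinct intervals $I_u$ to the vertices and distinct groups $j(e)$ to the edges so that $I_u$ sees $j(e)$ whenever $e$ is at $u$.

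Choose $\vv^e\in\F_{j(e)}$ independently and uniformly. If $e$ is at $u$, the restriction of $\vv^e$ to $I_u$ is uniform on a space of dimension at least $\theta$. It lies in the span of the restrictions of the other $\vv^{e'}$ with probability at most $q^{m-1-\theta}$. Since $2mq^{-m-3}\leq1/8$, with probability at least $7/8$ this happens for no pair $(u,e)$, and we repeat the choice until that is so. There are then linear forms $\phi_{u,e}$ in $(v_i)_{i\in I_u}$ such that
\begin{equation}
 \phi_{u,e}(\vv^e)=1,\qquad\phi_{u,e}(\vv^{e'})=0\quad(e'\neq e).
 \label{eq:dual}
\end{equation}

We take trellis states $\sigma_i=(s_i,t_i)$ and define $v_i$ from $(s_{i-1},x_i,s_i)$ by the first formula in (\ref{eq:flow}). The spaces $\T_i$ express the following linear conditions, each of which involves one triple only.
\begin{itemize}
\item $s_0=s_n=0$, and each $v_i$ lies in the subspace prescribed for flows of the link.
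\item For each edge $e$, the value $t_i$ is constant on the smallest interval containing group $j(e)$, and $z_i(\vv)=t_iz_i(\vv^e)$ for $i$ in that group.
\item $z_i(\vv)=0$ for all other $i\in P$.
\end{itemize}
The intervals in the second condition are disjoint. A flow of the link is determined by $(z_i(\vv))_{i\in P}$, so the flows defined by admissible paths are exactly the linear combinations of the $\vv^e$. By (\ref{eq:dual}), both forms belonging to $e$ return the coefficient of $\vv^e$. This proves (E1) and (E2).

\subsubsection{Case 2: every link has fewer than $M$ closed intervals}
Each edge now uses its own link, whose data carry the superscript $e$. Let $I_u$ be the smallest interval containing the sets $Z_{u,e}$. These intervals are pairwise disjoint.

Fix an edge $e$. Call the last position of each closed interval a {\em separator}. Removing the separators leaves at most $M$ maximal intervals, which we call the {\em cells} of $e$. By the scanning rule, each cell sees fewer than $M^2$ groups.

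Choose a group $j(e)$ of each link, independently and uniformly. A cell of $e$ is {\em active} if it sees $j(e)$, which has probability less than $M^2/K=1/(8m^3)$. Two families of at most $M$ disjoint intervals contain fewer than $2M$ intersecting pairs. Hence two active cells of different edges intersect with probability at most
\[
 \binom m2\cdot2M\cdot\frac1{64m^6}\leq\frac14.
\]
We repeat the choice until all active cells are pairwise disjoint.

Let $\F'_e$ consist of the flows in $\F^e_{j(e)}$ that vanish at all separators of $e$ and on all inactive cells of $e$. A separator imposes at most three linear conditions, and an inactive cell at most $\theta-1$. Therefore
\begin{equation}
 \dim\F'_e\geq g-M(\theta+2)\geq4mM.
 \label{eq:dim}
\end{equation}
Choose $\vv^e\in\F'_e$ independently and uniformly. Write it in the form (\ref{eq:flow}) with a word $\xx^e$ that vanishes outside the active cells of $e$. At a separator $i$ we have $v^e_i=0$, which forces $s_{i-1}=s_i=0$. So, for each active cell $J$ of $e$, the terms in the $\bb_i$ cancel and
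\begin{equation}
 \ww_J\equiv\sum_{i\in J}v^e_i=\sum_{i\in J}x^e_i\ba_i.
 \label{eq:cell}
\end{equation}

Let $H_e$ be the span of the $\ww_J$ over the active cells of the other edges. It is independent of $\vv^e$ and has dimension at most $mM$. By (\ref{eq:dim}), the vector
\[
 \pp^e\equiv\sum_{i\in P^e}z_i(\vv^e)\bb_i
\]
is uniform on a subspace of dimension at least $4mM$ that meets $N^e$ only in zero. Hence $\pp^e\in N^e+H_e$ with probability at most $q^{-3mM}$. Since $mq^{-3mM}<1/4$, we can repeat the choice until this holds for no $e$. There are then linear forms $\psi_e$ on $V$ that vanish on $N^e+H_e$ and satisfy $\psi_e(\pp^e)=1$.

We take trellis states $\sigma_i=(0,t_i)$. On each active cell $J$ of each edge $e$, we require that $t_i$ has a constant value $t_J$ and that $x_i=t_ix^e_i$. Outside the active cells we require $t_i=x_i=0$. For an edge $e$ oriented from $u$ to $u'$, we have $P^e\subset I_u$ and $Q^e\subset I_{u'}$, and we define
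\[
 \phi_{u,e}\equiv\sum_{i\in P^e}t_i\psi_e(v^e_i),\qquad
 \phi_{u',e}\equiv-\sum_{i\in Q^e}t_i\psi_e(v^e_i).
\]

By (\ref{eq:cell}), every admissible path satisfies $\sum_Jt_J\ww_J=A\xx=\zero$, where $J$ runs over all active cells. Applying $\psi_e$, we obtain
\[
 0=\sum_{J\ \text{active for}\ e}t_J\psi_e(\ww_J)
 =\sum_{i=1}^nt_i\psi_e(v^e_i)
 =\phi_{u,e}-\phi_{u',e}.
\]
The first equality holds because $\psi_e$ vanishes on $H_e$. The second holds because $\vv^e$ vanishes outside the active cells of $e$. The third holds because $v^e_i\in N^e$ for $i\notin P^e\cup Q^e$. This proves (E1).

Finally, take the path with $t_i=1$ on the active cells of $e$ and $t_i=0$ elsewhere. Its word is $\xx^e$, so it is admissible, and it gives $\phi_{u,e}=\psi_e(\pp^e)=1$. The forms of any other edge $e'$ vanish on it, since $\vv^{e'}$ is zero on the active cells of $e$. Linear combinations of these paths give (E2).

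In both cases, each random choice succeeds with probability at least $3/4$ and can be checked in polynomial time. The expected running time is therefore polynomial.
\eop

\subsection{Proof of Lemma~\ref{lem:sat}}
\label{sec:proof-sat}

Take a vertex for each clause and a vertex for each occurrence of a variable. Join each occurrence to its clause, and join the occurrences of each variable in a path. The result $G$ has at most $4\nu$ vertices and $6\nu$ edges, and its degrees are between one and three.

For each vertex $u$, we define a set $\R_u$ of allowed assignments of $0$ and $1$ to the edges at $u$. At an occurrence, all values must be equal. At a clause, the values must satisfy the clause. Then $\Psi$ is satisfiable if and only if some element of $\X^E$ is allowed at every vertex.

Given an embedding, write the list $(\phi_{u,e})_e$, padded with zeros to length three, as $\sum_{i\in I_u}\varphi_i(\sigma_{i-1},x_i,\sigma_i)$, where $\varphi_i$ takes values in $\X^3$. Pad the elements of $\R_u$ in the same way. Fix $\xx^*\in\C_A(\cc)$. Let $y_i$ be the set of triples
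\[
 ((\sigma,r),\ x+x^*_i,\ (\sigma',r'))\in(\X^2\times\X^3)\times\X\times(\X^2\times\X^3)
\]
with $(\sigma,x,\sigma')\in\T_i$ that satisfy the following conditions whenever $i$ belongs to some $I_u$.
\begin{itemize}
\item If $i$ is the first position of $I_u$, then $r'=\varphi_i(\sigma,x,\sigma')$. Otherwise $r'=r+\varphi_i(\sigma,x,\sigma')$.
\item If $i$ is the last position of $I_u$, then $r'\in\R_u$.
\end{itemize}
By (\ref{eq:channel}), $\yy$ has a solution if and only if some admissible path has $(\phi_{u,e})_e\in\R_u$ for all $u$. By (E1) and (E2), this is equivalent to the satisfiability of $\Psi$.
\eop

\subsection{Proof of Theorem~\ref{thm:converse} and Corollary~\ref{cor:codes}}
\label{sec:proof-converse}

Assume $\omega(A)>2^{22}(6\nu)^{17}$. Given a formula with $\nu$ clauses, we apply Theorem~\ref{thm:embed} to the graph of Lemma~\ref{lem:sat}. The algorithm can only return an embedding. By the Markov inequality, it does so within a fixed polynomial time with probability at least $1/2$. We then construct $\yy$, run a circuit of size $\Size(A,\cc)$ on it, and accept if the output is a solution.

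An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/4$. There are $2^{O(\nu\log(2\nu))}$ formulas. After $O(\nu\log(2\nu))$ repetitions, one fixed choice of the random bits is therefore correct for all of them~\cite{A78}. Hence satisfiability of formulas with $\nu$ clauses is decided by a circuit of size
\begin{equation}
 \Size(A,\cc)\,n^{O(1)}.
 \label{eq:circuit}
\end{equation}

If $\omega(A_n)\geq n^\varepsilon$ for all large $n$, we can take $n$ polynomial in $\nu$, which proves the first statement. Taking the largest permitted $\nu$ and applying (ETH) gives the lower bound in (\ref{eq:main}). That bound is trivial when $\omega(A_n)$ is below a constant. The upper bound follows from Theorem~\ref{thm:direct}.

For the corollary, Lemma~\ref{lem:trellis} shows that $k_nd_n\geq n^{1+\varepsilon}$ implies $\omega(A_n)\geq n^{\varepsilon/2}$ for large $n$. It also shows that the least width over all orders of the columns lies between $\tau(A_n)/\log n$ and $\tau(A_n)+3$.
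\eop

\subsection{Proof of Theorem~\ref{thm:hash}}
\label{sec:proof-hash}

By (\ref{eq:hash}), every fixed set $\G$ of non-zero words satisfies
\begin{equation}
 E\left[|\G\cap\C_A(\zero)|\right]\leq\alpha|\G|q^{1-l_0}+\beta.
 \label{eq:moment}
\end{equation}
Let $T$ be the set of the last $l_0$ positions. Since $5m^2\leq\rho n$, we can fix $m$ disjoint intervals $I_u\subset T$ of length $5m$ and $m$ disjoint intervals $B_e\subset T^c$ of length $4m$. Let $\K_0$ and $\K_e$ be the spaces of words of $\C_A(\zero)$ supported on $T$ and on $B_e\cup T$, respectively. The rank of $A$ is at most $l_0$, so $\dim\K_e\geq4m$.

By (\ref{eq:moment}) and the Markov inequality, $\dim\K_0\geq m$ has probability at most $(\alpha q+\beta)/(q^m-1)$. At most $m^2q^{l_0-m}$ words are supported on one of the sets $(B_e\cup T)\setminus I_u$. So the probability that restriction to $I_u$ fails to be injective on $\K_e$ for some $u,e$ is at most $\alpha m^2q^{1-m}+\beta$. Both probabilities tend to zero. Fix a matrix for which neither event occurs.

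Given an $m$-graph, assign the intervals $I_u$ to its vertices and the intervals $B_e$ to its edges, and discard any that are left over. Choose $\xx^e\in\K_e$ independently and uniformly. The space $\K_0+\spn\{\xx^{e'}:e'\neq e\}$ has dimension less than $2m$. Hence the restriction of $\xx^e$ to $I_u$ lies in the restriction of this space with probability at most $q^{-2m}$. With probability at least $3/4$, this happens for no edge $e$ and end $u$ of $e$. There are then linear forms $\phi_{u,e}$ in $(x_i)_{i\in I_u}$ that equal one on $\xx^e$ and vanish on $\K_0$ and on all other $\xx^{e'}$.

Let the trellis require that $\xx$ agrees on each $B_e$ with a multiple $t_e\xx^e$, where the state carries $t_e$, and that $\xx$ vanishes on the rest of $T^c$. The words of the admissible paths are exactly those of the form $\sum_et_e\xx^e+\xx'$ with $\xx'\in\K_0$, and $\phi_{u,e}$ returns $t_e$ on them. This is an embedding.

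The argument leading to (\ref{eq:circuit}) now applies with $\nu=\lfloor m/6\rfloor$, and it gives both lower bounds.
\eop

\appendix

\subsection{Proof of Lemma~\ref{lem:split}}
\label{sec:proof-split}

For $Z'\subset B^c$, let $\pi(Z')\equiv\min\{\kappa(T):Z'\subset T\subset B^c\}$. This function is non-decreasing and computable in polynomial time. It is submodular, as we see by taking the union and the intersection of two minimizers. Moreover $\pi(\emptyset)=0$, $\pi(\{i\})\leq3$ and $\pi(B^c)=\kappa(B)\geq3\zeta$.

If $|Z'|<\zeta$, then $\pi(Z')<\pi(B^c)$, so by submodularity some single new element increases $\pi$. Adding $\zeta$ such elements one at a time gives $Z$. Submodularity then implies $\pi(Z')\geq|Z'|$ for every $Z'\subset Z$.

Let $T$ be a cheap cut of $Z$. Then $\kappa(T\setminus B)\geq\pi(Z\cap T)\geq|Z\cap T|>\kappa(T)$. Symmetry and submodularity give
\[
 \kappa(B)+\kappa(T)\geq\kappa(B\setminus T)+\kappa(T\setminus B),
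\]
and hence $\kappa(B\setminus T)<\kappa(B)$. The same argument for $T^c$ gives $\kappa(B\cap T)<\kappa(B)$. Neither set equals $B$, so both are non-empty.
\eop

\subsection{Proof of Lemma~\ref{lem:trellis}}
\label{sec:proof-trellis}

Take an ordering that attains $\tau(A)$. We may assume $d\geq2$. Divide the ordering into at most $2n/(d-1)$ segments of length at most $d-1$. The complement of a segment $J$ is the union of an initial and a final segment, so $\lambda(J)\leq2\tau(A)$. The columns in $J$ are independent. Hence the restriction of a codeword to $J$ is determined by $\sum_{i\in J}x_i\ba_i$, which lies in $W_J\cap W_{J^c}$. It follows that $k\leq\sum_J\lambda(J)\leq4n\tau(A)/(d-1)$.

If the columns are placed in this order, the initial segments and the singletons form a decomposition of width at most $\tau(A)+3$.

Finally, take an optimal decomposition of $A$ and order its leaves by putting a larger child first at every node. The elements preceding a given leaf form the union of the first children of those nodes at which the route from the root to that leaf enters the second child. The size at least halves at each such node, so there are at most $\log n$ of them. Since $\lambda$ is subadditive and $\lambda\leq\kappa$, we obtain $\tau(A)\leq\omega(A)\log n$.
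\eop

\end{document}
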